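# How many observations must a kernel method store to locate a gradual change?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Nicolae (2021) locate a gradual change of order $\kappa$ among $T$ independent observations with error about $T^{-1/\kappa}$, using the whole kernel matrix. We find, up to logarithms, the minimax error of procedures that read the data once, see them only through kernel values, and store at most $S$ observations. We assume that $\kappa>2$ and the constants of the model are known, and that $S$ is at least a multiple of $\log T$.

If the distribution moves in the 2-Wasserstein metric no faster than its order suggests, the error is $T^{-1/(\kappa-1)}+(TS^2)^{-1/(2\kappa-3)}$. If only the 1-Wasserstein length of its path is bounded in this way, so that it may jump, the error is $T^{-1/(\kappa-1)}+S^{-2/(\kappa-2)}$. The upper bounds hold for every bounded kernel. The lower bounds hold for the Gaussian kernel in unrestricted dimension, even when the stored observations are chosen adaptively.

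## 1 Introduction

Suppose that the distribution of $Y_{1,T},\dots,Y_{T,T}$ is constant until time $\rho^*T$ and then starts to drift. The localization problem is to estimate $\rho^*$. Nie and Nicolae (2021) give a method whose only access to the data is the kernel matrix, so it applies to vectors, networks and strings alike. For a change of order $\kappa$ and a logarithmic threshold, the population version of their estimator is late by order $(\log T/T)^{1/\kappa}$ (their Theorem B.3).

Filling the kernel matrix requires keeping the observations, because a discarded one cannot be compared with later ones. We ask how far the accuracy and the storage of this method can be improved together.

**Contributions.** We consider one-pass procedures that store $S$ observations and see only kernel values. They may remember every such value and compute without limit. The results concern independent observations and changes of known order $\kappa>2$.

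1. For locally stationary changes, we prove that the error is at least of order $(TS^2\log T)^{-1/(2\kappa-3)}$ (Theorem 4.1). The hard instance is a Gaussian location model of growing dimension, with the Gaussian kernel.
2. For changes that may proceed by small jumps, we construct an example with error at least of order $S^{-2/(\kappa-2)}$, however large $T$ is (Theorem 4.2).
3. For every bounded kernel and $S\gtrsim\log T$, one algorithm matches these bounds up to logarithms, until it reaches the statistical limit $T^{-1/(\kappa-1)}$ (Theorem 4.3).

For example, take a locally stationary change with linear onset ($\kappa=4$) and ignore logarithms. The error $T^{-1/4}$ of Nie and Nicolae takes $T^{1/8}$ stored observations. The optimal error $T^{-1/3}$ takes $T^{1/3}$. Both amounts are necessary and sufficient.

## 2 Related Work

**Gradual changes.** The CUSUM approach to gradual changes is due to Vogt and Dette (2015). Recent work includes Bastian and Dette (2025) and Hušková et al. (2026). The rate $T^{-1/(\kappa-1)}$ is familiar from scalar regression (Raimondo, 1998; Mallik et al., 2013), and we do not claim it as new. Our contribution is the dependence on $S$.

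**Kernel methods with small memory.** Li et al. (2015) detect abrupt changes from stored blocks, and Song (2026) surveys computational shortcuts. Two-sample tests have been accelerated by blocking (Zaremba et al., 2013), coresets (Domingo-Enrich et al., 2023) and Nyström projection (Williams and Seeger, 2001; Chatalic et al., 2025). We borrow blocking and projection, along with the classical device of applying Monte Carlo only to a residual (Novak, 1988). Random-feature detectors (Keriven et al., 2020; Kalinke and Gavioli-Akilagun, 2025) need very little memory, but they read coordinates and so lie outside our model.

**Lower bounds for kernel access.** Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) bound the number of kernel evaluations needed for learning. Dekel et al. (2008) defeat a budgeted perceptron by using more orthogonal points than it can store, and Theorem 4.2 builds on that idea. Wishart matrices appear as hard instances for matrix-vector queries in Braverman et al. (2020). We know of no earlier bound relating localization error to the number of stored observations.

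## 3 Problem Statement and Method

### 3.1 Setting

Let $k$ be a positive semidefinite kernel with $k(y,y)\le1$ and a measurable feature map $\phi$ into a separable Hilbert space. The observations $Y_{t,T}\sim P_{t/T}$ are independent. Put $X_t=\phi(Y_{t,T})$, $\mu(u)=\mathbb E_{P_u}\phi(Y)$, and
$$\mathcal D(u)=\sup_{v\le u}\Big\|\int_0^v\mu-\frac vu\int_0^u\mu\Big\|^2 .$$
Let $W_p(P,Q)$ be the $p$-Wasserstein distance between the laws of $\phi(Y)$ under $P$ and $Q$. Fix $\kappa>2$ and $m,M>0$, and set
$$\alpha=\kappa/2-1,\qquad w(u)=(u-\rho^*)_+^\alpha .$$

**Assumption 1.** $\rho^*\in[1/4,3/4]$, and $P_u=P_0$ for $u\le\rho^*$.

**Assumption 2 (order).** $\mathcal D(u)\ge m(u-\rho^*)^\kappa$ for $u\in[\rho^*,1]$.

**Assumption 3 (length).** $\sum_{i=1}^N W_1(P_{u_{i-1}},P_{u_i})\le Mw(u_N)$ whenever $0\le u_0<\dots<u_N\le1$.

**Assumption 4 (local stationarity).** $W_2(P_u,P_v)\le M|w(u)-w(v)|$ for all $u,v$.

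The class $\mathcal P_1$ is defined by Assumptions 1, 2 and 3. The class $\mathcal P_2\subset\mathcal P_1$ is defined by Assumptions 1, 2 and 4.

Assumption 2 is a uniform, one-sided form of the smoothness condition of Nie and Nicolae. Assumption 4 holds for a location model $w(u)a+\varepsilon$ when $\phi$ is Lipschitz. Their linear mixture model satisfies Assumption 3 with $\kappa=4$, but in general not Assumption 4.

**Definition 3.1.** An *$S$-buffer procedure* holds, before step $t$, a set $B_t\subset\{1,\dots,t-1\}$ with $|B_t|\le S$. It is told $k(Y_{s,T},Y_{s',T})$ for all $s,s'\in C_t=B_t\cup\{t\}$, and then chooses $B_{t+1}\subset C_t$. After step $T$ it outputs $\hat\rho$. Its choices may be random and may depend on everything it has been told. It has no other access to the data.

### 3.2 Three statistics

Fix a target accuracy $h\le1/8$ and an integer $K\ge2$. Set
$$\delta=h^\alpha,\quad r=\lceil60\log T\rceil,\quad b=\Big\lfloor\min\Big\{\frac S{6r},\frac{Th}{Kr}\Big\}\Big\rfloor,\quad n=b\Big\lfloor\frac{Th}{Krb}\Big\rfloor,\quad\tau=\frac{nr}T .$$
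Our choices will ensure $b\ge2$, so that $h/(2K)\le\tau\le h/K$.

Split the data into $r$ substreams according to $t \bmod r$. Block $j\ge0$ is the time interval $(j\tau,(j+1)\tau]$. Each substream has $n$ observations in each block, which we cut into consecutive batches of size $b$. Within one substream, define:

- $\Pi$, the orthogonal projection onto the span of the first $N$ features of block 0, with $N$ uniform on $\{0,\dots,b-1\}$, and $R=I-\Pi$;
- $x_j$, the mean feature of block $j$, and $z_j$, the mean feature of its first batch;
- $U_j$, the average over the batches of block $j$ of $\frac1{b(b-1)}\sum_{s\ne t}\langle R(X_s-z_1),R(X_t-z_1)\rangle$.

For $j\ge4$, put
$$H_j=\langle R(z_{j-2}-z_1),\,x_j-x_{j-1}\rangle,\qquad V_j=U_j-U_2 .$$
Given a constant $\gamma>0$, the substream *flags* block $j$ if
$$\|\Pi(x_j-x_2)\|\ge\gamma\delta,\quad\text{or}\quad H_j\ge\gamma\delta^2,\quad\text{or}\quad V_j\ge\gamma\delta^2. \tag{1}$$

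The statistic $H_j$ pairs the displacement so far with the next increment. Along a continuous path of finite length, these products add up to about half the squared displacement. This identity fails at a jump, which is why the two classes have different rates.

## 4 Theory

### 4.1 Lower bounds

In this subsection $k(y,y')=\exp(-\|y-y'\|^2/2)$ on $\ell_2$. We assume $m\le m_\kappa$ and $M\ge M_\kappa$, for suitable positive constants depending only on $\kappa$.

**Theorem 4.1.** *There are $c_\kappa>0$ and $T_\kappa$ such that, for $T\ge T_\kappa$ and $S\ge1$, every $S$-buffer procedure satisfies*
$$\sup_{\mathcal P_2}\mathbb P\Big(|\hat\rho-\rho^*|\ge c_\kappa\big[T^{-1/(\kappa-1)}+(TS^2\log T)^{-1/(2\kappa-3)}\big]\Big)\ge\frac38 .$$

**Theorem 4.2.** *There is $c_\kappa>0$ such that, for all $T,S\ge1$, every $S$-buffer procedure satisfies*
$$\sup_{\mathcal P_1}\mathbb P\big(|\hat\rho-\rho^*|\ge c_\kappa S^{-2/(\kappa-2)}\big)\ge\frac38 .$$

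The main obstacle in Theorem 4.1 is hindsight. Noise of rank $S\log T$ hides a weak onset while it passes. However, a procedure can keep $S$ observations from the onset and use the rest of the stream to learn their noise.

We therefore add a second noise of much higher rank to protect the retained observations. These are selected adaptively, so the proof divides the signal between the two noises only after the selection has been made.

### 4.2 Upper bound

**Theorem 4.3.** *Let $k$ be any kernel as in Section 3.1. There are $K,\gamma,C$, depending only on $(\kappa,m,M)$, with the following property. Let $T\ge2$ and $S\ge C\log T$, and put*
$$h=C\Big(\frac{\log T}T\Big)^{1/(\kappa-1)}+C\cdot\begin{cases}\big(\log^3T/(TS^2)\big)^{1/(2\kappa-3)}&\text{for }\mathcal P_2,\\[2pt] (\log T/S)^{2/(\kappa-2)}&\text{for }\mathcal P_1.\end{cases}$$
*If $h\le1/8$, then Algorithm 1 is an $S$-buffer procedure, and throughout the corresponding class*
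$$\mathbb P(\rho^*<\hat\rho\le\rho^*+2h)\ge1-1/T .$$

In particular, the overestimation error $\mathbb E[\hat\rho-\rho^*]_+$ is at most $2h+1/T$. The underestimation error $\mathbb E[\rho^*-\hat\rho]_+$ is at most $1/T$. When $h>1/8$, the trivial bound $|\hat\rho-\rho^*|\le1$ is already of order $h$. Since $\mathcal P_2\subset\mathcal P_1$, the three theorems give the following.

**Corollary 4.1.** *In the setting of Section 4.1, let $T$ be large and $S\ge C\log T$. Up to powers of $\log T$, the minimax value of $\mathbb E|\hat\rho-\rho^*|$ over $S$-buffer procedures is*
$$T^{-1/(\kappa-1)}+(TS^2)^{-1/(2\kappa-3)}\ \text{ on }\mathcal P_2,\qquad T^{-1/(\kappa-1)}+S^{-2/(\kappa-2)}\ \text{ on }\mathcal P_1 .$$
*In both classes, up to logarithms, the error $T^{-1/(\kappa-1)}$ is attainable exactly when $S\gtrsim T^{(\kappa-2)/(2\kappa-2)}$.*

Table 1: Necessary and sufficient buffer size for $\kappa=4$, up to logarithms.

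| Target error | $\mathcal P_2$ | $\mathcal P_1$ |
|---|---|---|
| $T^{-1/5}$ | $1$ | $T^{1/5}$ |
| $T^{-1/4}$ (Nie and Nicolae) | $T^{1/8}$ | $T^{1/4}$ |
| $T^{-1/3}$ (statistical limit) | $T^{1/3}$ | $T^{1/3}$ |

## 5 Discussion

Algorithm 1 stops at time $\hat\rho$, while the lower bounds let a procedure read the whole stream. In these classes, hindsight is therefore worth at most a logarithmic factor.

The hard instances need dimension at least $S$. For the Gaussian kernel on $\mathbb R^p$, a procedure can maintain an affine basis of the data with $p+1$ stored points and reconstruct the entire kernel matrix from it.

We have not determined the exact logarithms, or the rate on $\mathcal P_2$ when $S<C\log T$. The algorithm also needs $(\kappa,m,M)$ as input.

## A Summary of the Procedure

**Algorithm 1** Localization with a buffer

1. **input**: $T,S,h,K,\gamma$.
2. **prepare**: in each substream, obtain $\Pi$ from block 0, $z_1$ from block 1, and $x_2,U_2$ from block 2.
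3. **for** each complete block $j=4,5,\dots$:
   - apply the rule (1) in each substream;
   - **if** at least $r/4$ substreams have flagged a block among $j-4K,\dots,j$, **return** $\hat\rho=(j+1)\tau$.
4. **return** $\hat\rho=1$.

**Storage analysis.** During block $j$, a substream keeps the observations that define $\Pi,z_1,z_{j-2},z_{j-1},z_j$, together with its current batch. These are at most $6b$ observations, so the total is at most $6br\le S$. The coordinates of $\Pi X_t$ are determined by kernel values with the observations defining $\Pi$. Every other inner product in (1) involves two observations that are held at the same time.

## B Technical Proofs

**Notations.** Write $\Delta(u)=\mu(u)-\mu(0)$ and $M'=2^\alpha M$. Under Assumption 3, $\Delta$ has total variation at most $M'\delta$ on $[0,\rho^*+2h]$. In particular $\|\Delta\|\le M'\delta$ there. For a fixed substream, put
$$\nu_j=\mathbb Ex_j-\mu(0),\qquad f_j=\nu_j-\nu_{j-1},\qquad y=R(\mu(0)-z_1).$$
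For a matrix $G$, $G_{A,B}$ denotes a submatrix and $G_A=G_{A,A}$. The constant $C$ may change from line to line. In Section B.2 it depends only on $\kappa$.

The definition of $\mathcal D$ gives, for $u\ge\rho^*$,
$$\frac14\Big\|\int_{\rho^*}^u\Delta\Big\|\le\sqrt{\mathcal D(u)}\le\int_{\rho^*}^u\|\Delta\|. \tag{2}$$
For the left inequality, take $v=\rho^*$. For the right one, write the vector inside the norm as $(1-v/u)\int_0^v\Delta-(v/u)\int_v^u\Delta$.

### B.1 Technical Lemmas

Let $\Xi$ be a $(p+1)\times d$ standard Gaussian matrix, with $d\ge p+2$. Let $q_d(G)$ be the conditional density of the last row of $\Xi\Xi^\top/d$ given its leading $p\times p$ block, evaluated at $G$.

**Lemma 1.** *Let $G=\begin{pmatrix}G'&g\\ g^\top&g'\end{pmatrix}$ be symmetric with spectrum in $[1/2,2]$, and put $v=(-G'^{-1}g,\,1)$. If $\Gamma$ is symmetric and $\|\Gamma\|_{\rm op}\le1/100$, then*
$$\sqrt{q_d(G+\Gamma)\,q_d(G-\Gamma)}\ge q_d(G)\exp(-16d\|\Gamma v\|^2).$$

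The next two lemmas hold under Assumptions 1 and 3, within one substream.

**Lemma 2.** *For every fixed vector $f$, we have $\mathbb E\langle f,y\rangle^2\le\|f\|^2/b^2$. For distinct $s,t\le T(\rho^*+2h)$ outside block 0,*
$$\mathbb E\langle RX_s,X_t\rangle^2\le2/b+8M'^2\delta^2 .$$

**Lemma 3.** *Let block $j\ge4$ end by time $\rho^*+2h$. Put $\bar H_j=\langle R(z_{j-2}-z_1),f_j\rangle$ and $\bar V_j=\mathbb E[V_j\mid R,z_1]$. Then*
$$\mathbb E\|x_j-x_2-\nu_j\|^2\le\frac2n,\qquad\mathbb E(H_j-\bar H_j)^2+\mathbb E(V_j-\bar V_j)^2\le\frac{C(b^{-2}+\delta^2)}n,$$
$$\bar V_j\ge\|R\nu_j\|^2+2\langle\nu_j,y\rangle-\frac{M'^2\delta^2}{b-1}. \tag{3}$$
*If the block ends by time $\rho^*$, then $\nu_j=0$ and $\bar H_j=\bar V_j=0$.*

### B.2 Proof of Theorem 4.1

Let $c\le1/10$ be a small constant depending on $\kappa$. Set
$$h=c\max\big\{T^{-1/(\kappa-1)},(TS^2\log T)^{-1/(2\kappa-3)}\big\},\quad\delta=h^\alpha,\quad\rho_0=\tfrac14,\quad\rho_1=\rho_0+h .$$
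Note that $Th\to\infty$, uniformly in $S$.

We construct two members of $\mathcal P_2$, with change points $\rho_0$ and $\rho_1$, under which the laws of $\hat\rho$ are within total variation distance $1/4$. Under one of them, the error is then at least $h/2$ with probability at least $3/8$.

By conditioning on its seed, we may assume that the procedure is deterministic. By keeping extra observations, we may assume that $|B_t|=\min(t-1,S)$.

**The two models.** Let $\chi$ equal 1 on $(-\infty,4]$, vanish on $[5,\infty)$, and be linear in between. For $i=0,1$, put
$$\psi_i(u)=(u-\rho_i)_+^\alpha\,\chi\Big(\frac{u-\rho_0}h\Big),\qquad\theta(u)=\big((u-\rho_0)_+^\alpha-(2h)^\alpha\big)_+ .$$
Under model $i$,
$$Y_{t,T}=\Big(\theta(t/T),\ \frac{g^0_t}{\sqrt{d_0}},\ \frac{g^1_t}{\sqrt{d_1}},\ \xi^i_t\Big),\qquad\xi^i_t=\frac{\zeta_t}{\sqrt{d_1}}+\psi_i(t/T).$$
Here $g_t^l\sim N(0,I_{d_l})$ and $\zeta_t\sim N(0,1)$ are all independent. The law $P_u$ is defined by replacing $t/T$ with $u$.

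Both models belong to $\mathcal P_2$, whatever $d_0,d_1\ge1$ are. To check Assumption 4, let $w_i(u)=(u-\rho_i)_+^\alpha$. Then $|\psi_i'|\le(1+5/\alpha)w_i'$. Also $|\theta'|\le Cw_i'$, because $(u-\rho_0)/(u-\rho_i)\in[1,2]$ wherever $\theta>0$. Since $\phi$ is 1-Lipschitz, coupling the noises gives Assumption 4.

To check Assumption 2, recall that $F(x)=x_ae^{-\|x\|^2/2}$ has norm 1 in the Gaussian RKHS, for each coordinate $a$. If coordinate $a$ of $Y$ has mean $\beta\ge0$ and variance $\sigma^2\le1$, then
$$\mathbb EF(Y)=\frac\beta{1+\sigma^2}\,\mathbb Ee^{-\|Y\|^2/2}\ge\frac\beta2e^{-5/2}.$$
The last step uses Jensen's inequality and $\mathbb E\|Y\|^2\le5$. Before the change, $\mathbb EF(Y)=0$.

If $u\le\rho_0+4h$, take the last coordinate, for which $\int_0^u\psi_i=(u-\rho_i)^{\alpha+1}/(\alpha+1)$. Otherwise take the first coordinate. With $s=u-\rho_0\ge u-\rho_i$, we have $\int_0^u\theta\ge\frac s4[(3s/4)^\alpha-(s/2)^\alpha]$. In both cases, (2) gives Assumption 2.

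**The statistical regime.** Suppose the first term attains the maximum in $h$, and take $d_0=d_1=1$. The Kullback–Leibler divergence between the complete samples is at most $CTh\delta^2=Cc^{\kappa-1}$. Pinsker's inequality finishes this case.

**The memory regime.** From now on $Th\delta^4S^2\log T=c^{2\kappa-3}$ and $Th\delta^2\ge c^{\kappa-1}$. It follows that
$$\delta^2S^2\log T\le c^{\kappa-2},\qquad S^2\log T\le Th/c. \tag{4}$$
Take $d_0=\lceil C_0S\log T\rceil$, with $C_0$ a large absolute constant, and $d_1=\lceil Th\log T\rceil$. For large $T$, (4) gives $C_0S\le Th$, and hence $d_1\ge d_0$.

Let $t_1=\lceil T(\rho_0+5h)\rceil$ and $\mathcal W=\{t:T\rho_0<t\le t_1\}$, so that $|\mathcal W|\le7Th$. Let $A=B_{t_1+1}$ be the set of observations retained after this window.

**Removing the future.** Tell the procedure all Euclidean inner products within each $C_t$. These determine the kernel values. Put $G^l_{st}=\langle g^l_s,g^l_t\rangle/d_l$. Let $O$ consist of the inner products seen up to step $t_1$, together with $G^0_A$.

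After $t_1$ the two models coincide. Their law is invariant under separate orthogonal transformations of the $d_0$ coordinates carrying $g^0$ and of the last $d_1+1$ coordinates.

Given the past, the law of all later inner products therefore depends on the retained vectors only through their Gram matrices in these two groups of coordinates. Both Gram matrices are determined by $O$, because $\theta$ is known. So the conditional law of $\hat\rho$ given $O$ is the same in both models, and it suffices to compare the laws of $O$.

Condition on $(\zeta_t)_{t\le t_1}$. With probability $1-o(1)$, all $|\zeta_t|\le3\sqrt{\log T}$, and we assume this holds. The Gram matrices of the first $t_1$ observations under the two models are $\Lambda+G^0+G^1\pm\Gamma$, where $\Lambda$ is now deterministic and
$$\Gamma_{st}=\tfrac12(\xi^0_s\xi^0_t-\xi^1_s\xi^1_t).$$
We have $\Gamma_{st}=0$ when $s,t\le T\rho_0$. In all cases $|\Gamma_{st}|\le\epsilon:=C(\delta^2+\delta/\sqrt{Th})$. By the choice of $h$ and (4),
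$$\epsilon^2S^2\,Th\log T\le Cc^{\kappa-2}. \tag{5}$$
In particular, $(S+1)\epsilon\le1/100$ for large $T$.

**Dividing the signal.** Let $Z$ list the entries seen up to step $t_1$, in order of arrival, with $\Lambda$ subtracted. It takes values in a fixed Euclidean space. It determines the sets $C_t$, the set $E$ of observed pairs, and $A$.

For an array $G$ indexed by $E$, put
$$p_l(G)=\prod_{t\le t_1}q_{d_l}(G_{C_t}).$$
Every pair in $B_t$ was observed before step $t$. Given all earlier vectors, the new rows of $G^0_{C_t}$ and $G^1_{C_t}$ are independent, with densities $q_{d_0}$ and $q_{d_1}$. Hence the two densities of $(Z,G^0_A)$ are
$$\pi_\pm(Z,G_A)=\int p_0(G)\,p_1(Z-G\mp\Gamma)\,dG_{E\setminus(A\times A)} .$$

Let $\Gamma^{A,1}$ equal $\Gamma$ on $A\times A$ and zero elsewhere, and let $\Gamma^{A,0}=\Gamma-\Gamma^{A,1}$. For fixed $Z$, the set $A$ is fixed and $\Gamma^{A,0}$ vanishes on $A\times A$. Translating the integration variable therefore gives
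$$\pi_\pm(Z,G_A)=\int p_0(G\mp\Gamma^{A,0})\,p_1(Z-G\mp\Gamma^{A,1})\,dG_{E\setminus(A\times A)} .$$

The function $p_0(G)p_1(Z-G)$ is the density of $(Z,G^0_E)$ in an auxiliary run where the procedure is fed $\Lambda+G^0+G^1$. Write $\mathbb E_*$ for expectation in that run. The Cauchy–Schwarz inequality gives
$$\int\sqrt{\pi_+\pi_-}\ \ge\ \mathbb E_*\prod_{l=0}^1\prod_{t\in\mathcal W}\frac{\sqrt{q_{d_l}(G^l_{C_t}+\Gamma^{A,l}_{C_t})\,q_{d_l}(G^l_{C_t}-\Gamma^{A,l}_{C_t})}}{q_{d_l}(G^l_{C_t})}. \tag{6}$$

**A good event.** We need two facts about the auxiliary run.

First, the singular values of a $p\times d$ standard Gaussian matrix, $p\le d$, lie within $\sqrt p+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x^2=2(S+2)\log T$ and a union bound over index sets. For large $C_0$, with probability $1-o(1)$, every principal submatrix of $G^0$ or $G^1$ of order at most $S+1$ has spectrum in $[1/2,2]$.

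Second, let $\beta^l_t=(G^l_{B_t})^{-1}G^l_{B_t,t}$. Given the earlier vectors, it has law $N(0,(G^l_{B_t})^{-1}/d_l)$. Fix a *deterministic* set $A'$ of size $S$, and put
$$Q_t=\|\Gamma^{A',l}_{C_t,B_t}\beta^l_t\|^2\,\mathbb I(G^l_{B_t}\succeq I/2).$$
Conditionally on the past, $Q_t$ is a nonnegative combination of $\chi^2_1$ variables. Its total weight is at most $\sigma_l=2(S+1)^2\epsilon^2/d_l$.

Jensen's inequality gives $\mathbb E_*[e^{Q_t/(4\sigma_l)}\mid\text{past}]\le\sqrt2$. By iteration and Markov's inequality,
$$\sum_{t\in\mathcal W}Q_t\le4\sigma_l\big(|\mathcal W|+(S+1)\log T\big) \tag{7}$$
except with probability $T^{-S-1}$. There are at most $T^S$ sets $A'$. So with probability $1-o(1)$, (7) holds for all of them and for both $l$. In particular, it holds for the random set $A$.

**Conclusion.** On these events, Lemma 1 shows that the product in (6) is at least
$$\exp\Big(-32\sum_{l=0}^1d_l\sum_{t\in\mathcal W}\big(\|\Gamma^{A,l}_{C_t,t}\|^2+\|\Gamma^{A,l}_{C_t,B_t}\beta^l_t\|^2\big)\Big).$$
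The double sum has three parts.

- For $l=0$, the first terms contribute at most $d_0|\mathcal W|(S+1)\epsilon^2$.
- For $l=1$, the first terms involve only entries in $A\times A$, and contribute at most $d_1S^2\epsilon^2$.
- By (7), the second terms contribute at most $CS^2\epsilon^2(|\mathcal W|+S\log T)$.

Each part is at most $C\epsilon^2S^2Th\log T$, and hence at most $Cc^{\kappa-2}$ by (5).

For small $c$ and large $T$, the affinity in (6) therefore exceeds $0.99$. The conditional total variation distance is at most $\sqrt{1-0.99^2}<0.15$. Averaging over $\zeta$ gives a distance below $1/4$. $\square$

### B.3 Proof of Theorem 4.2

Use orthonormal vectors of $\ell_2$ as symbols. The kernel then reveals only whether two symbols are equal. The mean embeddings of mass functions $p$ and $p'$ are at distance $\sqrt{1-e^{-1}}\,\|p-p'\|_2$.

**The two models.** Let $L=\lceil\max(8,2^\alpha)S\rceil$ and $h=(2L)^{-1/\alpha}\le1/2$. Put $\rho_0=1/4$, $\rho_1=\rho_0+h$ and $s_j=4^{-j/\alpha}h$. For each level $j\ge0$, let $P_0$ have $2^jL$ symbols, each of mass $s_j^\alpha=4^{-j}/(2L)$. These masses sum to 1.

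In the *late* model, $P_u$ mixes $P_0$ with a new symbol $*$, which receives weight $(u-\rho_1)_+^\alpha$.

An *early* model is obtained from the late one by choosing one symbol at each level. The chosen symbol of level $j$ is renamed to its own new symbol from time $\rho_0+s_j$ onward. The change point is then $\rho_0$.

**Both belong to $\mathcal P_1$.** In an early model, the total variation length up to time $\rho_0+s$ is at most
$$\sum_{j:\,s_j\le s}s_j^\alpha+s^\alpha\le\tfrac73s^\alpha .$$
Since $W_1$ is at most twice the total variation distance, Assumption 3 holds.

For Assumption 2, first let $s\le2h$, and take the smallest $j$ with $s_j\le s/2$. The new symbol of level $j$ has mass at least $(s/2)^\alpha/8$ throughout $[\rho_0+s/2,\rho_0+s]$. If $s>2h$, the mass of $*$ integrates to at least $(s/2)^{\alpha+1}/(\alpha+1)$. In both cases (2) applies. In the late model, the symbol $*$ alone gives both assumptions.

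**Coupling.** Run the procedure on a late sample. Choose the symbols uniformly within their levels, independently of this run, and rename them to obtain an early sample.

The two runs see the same kernel values unless, for some $j$, the late run holds the chosen symbol of level $j$ just before its renaming takes effect. This has probability at most $\sum_jS/(2^jL)\le1/4$.

The two outputs thus agree with probability at least $3/4$. So in the late model, or in some early model, the error is at least $h/2$ with probability at least $3/8$. Finally, $h\asymp S^{-1/\alpha}=S^{-2/(\kappa-2)}$. $\square$

### B.4 Proof of Theorem 4.3

We choose $K$ first, then $\gamma$, then a large constant $C_1$. We have $n\ge Th/(2Kr)$, and either $b\ge S/(12r)$ or $b=n$. If the constant $C$ in the theorem is large enough, then
$$b\ge C_1,\qquad n\delta^2\ge C_1,\qquad nb^2\delta^4\ge C_1, \tag{8}$$
and in the case of $\m1$ also $b\delta\ge C_1$, where $\m1$ stands for $\mathcal P_1$. Blocks 0 to 3 precede the change, since $4\tau\le1/4$.

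**Accurate blocks.** Call block $j$ *accurate* for a substream if
$$\|x_j-x_2-\nu_j\|<\gamma\delta,\qquad|H_j-\bar H_j|<\gamma\delta^2,\qquad|V_j-\bar V_j|<\gamma\delta^2 .$$
By Lemma 3 and (8), any given $4K+1$ blocks with $j\ge4$ that end by $\rho^*+2h$ are all accurate with probability at least $0.95$.

An accurate block ending by $\rho^*$ is not flagged. An accurate block with $\|\Pi\nu_j\|\ge2\gamma\delta$ is flagged.

**A displaced block.** The blocks meeting $[\rho^*,\rho^*+h]$ have total length at most $2h$, so there are at most $4K$ of them. On such a block $j$, let $\bar\Delta_j$ be the supremum of $\|\Delta\|$, and let $o_j$ be the diameter of the range of $\Delta$. By (2) and Assumptions 2 and 3, for large $K$,
$$\sum_j\tau(\bar\Delta_j-o_j)\ge\sqrt m\,h\delta-\tau M'\delta\ge\tfrac12\sqrt m\,h\delta .$$
Hence some such block $J$ has $\bar\Delta_J-o_J\ge c_0\delta$, where $c_0=\sqrt m/4$. It follows that $\|\nu_J\|\ge c_0\delta$ in every substream.

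We show that each substream flags one of the blocks $J-4K,\dots,J$ with probability at least $0.4$.

**The class $\mathcal P_2$.** Put $a_j=\mathbb Ez_j-\mu(0)$. By Assumption 4, the oscillation of $\Delta$ on three consecutive blocks ending by $\rho^*+2h$ is at most $\omega=CK^{-\min(\alpha,1)}\delta$, with $C$ independent of $K$.

Each $\nu_j$ averages $\Delta$ over a translate of the same set of times, so $\sum_{j\le J}\|f_j\|\le M'\delta$. Therefore
$$c_0^2\delta^2\le\|\nu_J\|^2=\sum_{j=4}^J\langle\nu_j+\nu_{j-1},f_j\rangle\le2\sum_{j=4}^J\langle a_{j-2},f_j\rangle+2\omega M'\delta .$$
Choose $K$ so that the last term is at most $c_0^2\delta^2/2$. Only the indices $j>J-4K$ contribute to the sum. For one of them,
$$\langle a_{j-2},f_j\rangle\ge c_1\delta^2,\qquad c_1=c_0^2/(16K).$$
Fix this deterministic $j$, and take $\gamma\le c_1/(3+4M')$.

Couple each observation in $z_{j-2}$ with a draw from $P_0$, independently and optimally for $W_2$. This gives $z_{j-2}=\tilde z+\eta$. Here $\tilde z$ has the law of $z_1$ and is independent of $(R,z_1)$, and
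$$\mathbb E\|\eta-a_{j-2}\|^2\le M'^2\delta^2/b .$$
Now decompose
$$\bar H_j=\langle\tilde z-z_1,Rf_j\rangle+\langle\eta-a_{j-2},Rf_j\rangle+\langle a_{j-2},Rf_j\rangle .$$
The first term may be large, but it is symmetric, so it is nonnegative with probability at least $1/2$. By Chebyshev's inequality and $b\ge C_1$, the second is at least $-\gamma\delta^2$ with probability at least $0.95$. With probability at least $0.4$, both events occur and all the relevant blocks are accurate.

On that event, if $\|\Pi\nu_j\|$ or $\|\Pi\nu_{j-1}\|$ is at least $2\gamma\delta$, the corresponding block is flagged. Otherwise $\|\Pi f_j\|\le4\gamma\delta$, and the third term is at least $(c_1-4M'\gamma)\delta^2\ge3\gamma\delta^2$. Then $H_j\ge\gamma\delta^2$, and block $j$ is flagged.

**The class $\mathcal P_1$.** Take $\gamma$ small enough that also $c_0^2-4\gamma^2\ge4\gamma$. By Lemma 2,
$$\mathbb E\langle\nu_J,y\rangle^2\le M'^2\delta^2/b^2\le M'^2\delta^4/C_1^2 .$$
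So with probability at least $0.9$, block $J$ is accurate and $2|\langle\nu_J,y\rangle|\le\gamma\delta^2$.

On that event, if $\|\Pi\nu_J\|\ge2\gamma\delta$, the block is flagged. Otherwise $\|R\nu_J\|^2\ge4\gamma\delta^2$, and (3) gives $\bar V_J\ge2\gamma\delta^2$ for large $C_1$. The block is again flagged.

**Voting.** The substreams are independent. By Hoeffding's inequality, the stopping condition holds at a given block ending by $\rho^*$ with probability at most $e^{-2(0.15)^2r}\le T^{-2.7}$. It fails at block $J$ with at most the same probability. A union bound gives failure probability at most $(T+1)T^{-2.7}\le1/T$. Block $J$ ends by $\rho^*+2h$, which completes the proof. $\square$

### B.5 Proof of Lemma 1

Dividing the Wishart densities of orders $p+1$ and $p$ gives
$$q_d(G)\propto s(G)^{(d-p-2)/2}\,(\det G')^{-1/2}\,e^{-dg'/2},$$
where $s(G)=\min\{x^\top Gx:x_{p+1}=1\}$ is the Schur complement. The last two factors are log-convex, so only the first needs attention.

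The minimum is attained at $v$. Write $s=s(G)\in[1/2,2]$, so that $\|v\|\le2$. Put $\eta=\|\Gamma v\|\le1/50$. If $x_{p+1}=0$, then $x^\top Gv=0$. Since $G\pm\Gamma\succeq I/4$,
$$(v+x)^\top(G\pm\Gamma)(v+x)\ge s\pm v^\top\Gamma v-2\eta\|x\|+\|x\|^2/4\ge s\pm v^\top\Gamma v-4\eta^2 .$$
Both lower bounds are positive, because $|v^\top\Gamma v|\le2\eta$. Hence
$$s(G+\Gamma)\,s(G-\Gamma)\ge(s-4\eta^2)^2-4\eta^2\ge s^2(1-32\eta^2)\ge s^2e^{-64\eta^2}.$$
Raising this to the power $(d-p-2)/4\in[0,d/4]$ proves the lemma. $\square$

### B.6 Proof of Lemma 2

Number the substream's features in block 0 as $X_{(1)},X_{(2)},\dots$. Let $R_i$ project onto the orthogonal complement of the first $i$ of them. Since $\|R_iX_{(i+1)}\|\le1$, a Gram–Schmidt step gives
$$\|R_if\|^2-\|R_{i+1}f\|^2\ge\langle R_if,X_{(i+1)}\rangle^2 .$$
Take expectations and average over $i=0,\dots,b-1$. For an independent pre-change feature $X$, this gives
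$$\mathbb E\langle Rf,X\rangle^2\le\|f\|^2/b. \tag{9}$$
The first claim follows, because $z_1$ is an average of $b$ such features.

For the second claim, let $\Sigma_t=\mathbb EX_t\otimes X_t$, and let $\Sigma$ be its pre-change value. Taking $f$ in (9) to be an independent copy of $X$ gives $\mathbb E\|R\Sigma R\|_{\rm HS}^2\le1/b$. The map $x\mapsto x\otimes x$ is 2-Lipschitz on the unit ball, so $\|\Sigma_t-\Sigma\|_{\rm HS}\le2M'\delta$. Thus
$$\mathbb E\langle RX_s,X_t\rangle^2=\mathbb E\operatorname{tr}(R\Sigma_sR\Sigma_t)\le\mathbb E\big(\|R\Sigma R\|_{\rm HS}+2M'\delta\big)^2\le\frac2b+8M'^2\delta^2.\qquad\square$$

### B.7 Proof of Lemma 3

The bound on $x_j-x_2-\nu_j$ follows from independence and $\|X_t\|\le1$.

**The statistic $H_j$.** Condition on $R$ and on the blocks up to $j-2$. This gives
$$\mathbb E(H_j-\bar H_j)^2\le\frac2n\max_t\mathbb E\langle R(z_{j-2}-z_1),X_t\rangle^2,$$
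where $t$ ranges over blocks $j-1$ and $j$. The vector $z_{j-2}-z_1$ is a difference of two averages of $b$ independent features, and its mean has norm at most $M'\delta$. By Lemma 2, the maximum is at most
$$M'^2\delta^2+\frac2b\Big(\frac2b+8M'^2\delta^2\Big)\le C(b^{-2}+\delta^2).$$

**The statistic $V_j$.** Condition on $(R,z_1)$, and write
$$R(X_t-z_1)=\varepsilon_t+y+R\Delta_t,\qquad\varepsilon_t=R(X_t-\mathbb EX_t),\quad\Delta_t=\Delta(t/T).$$
For one batch, let $\Delta_\bullet$ be the average of the $\Delta_t$. The conditional mean of the batch statistic is
$$\|y\|^2+2\langle y,\Delta_\bullet\rangle+\frac b{b-1}\|R\Delta_\bullet\|^2-\frac1{b(b-1)}\sum_t\|R\Delta_t\|^2 .$$
Before the change, this equals $\|y\|^2$. Averaging over the batches, applying Jensen's inequality and subtracting the value for block 2 proves (3). It also gives $\bar V_j=0$ for a pre-change block. For such a block $\nu_j=f_j=0$, so $\bar H_j=0$ as well.

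The centered batch statistic is
$$\frac1{b(b-1)}\sum_{s\ne t}\langle\varepsilon_s,\varepsilon_t\rangle+\frac2b\sum_s\Big\langle\varepsilon_s,\ y+\frac1{b-1}\sum_{t\ne s}R\Delta_t\Big\rangle .$$
Its terms, indexed by unordered pairs and by single indices, are conditionally uncorrelated. A covariance operator is dominated by the corresponding second moment operator. Lemma 2 therefore gives
$$\mathbb E\langle\varepsilon_s,\varepsilon_t\rangle^2\le\frac2b+8M'^2\delta^2,\qquad\mathbb E\langle\varepsilon_s,y\rangle^2\le\mathbb E\langle X_s,y\rangle^2\le\frac1{b^2}.$$
Together with $\|\Delta_t\|\le M'\delta$, these bounds show that the centered batch statistic has second moment at most $C(b^{-2}+\delta^2)/b$. Each of $U_j$ and $U_2$ averages $n/b$ conditionally independent batches, which proves the claim. $\square$
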